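# On the Integrality Gap of Mixed-Integer Optimal Control with Many Switches and More Than Two Controls

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well a relaxed control with $n$ modes on a horizon of length $T$ can be approximated by a binary control with at most $\sigma$ switches. Sager and Zeile proved a tight bound for $n=2$. For more modes, their upper bound has the leading term $\frac{2n-3}{2n-2}\,T/\sigma$. We first measure the integrality gap up to a reparametrization of time. This changes nothing for $n=2$, and it still bounds the terminal state error of autonomous systems with bounded Lipschitz dynamics. For all $n\ge2$ and $\sigma\ge n-1$, the worst case of this gap is exactly $T/(2\sigma+5-n)$. We then turn to the classical gap, without reparametrization. We prove the upper bounds $2T/(3\sigma+2)$ for $n=3$ and $\frac{17}{20}T/(\sigma-2n)$ for all $n$ and $\sigma>2n$. For $n\ge4$, we show that the leading constant is at least $13/24$. On equidistant grids, the upper bounds increase by at most one grid length.

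**Keywords** Mixed-integer optimal control · combinatorial integral approximation · total variation · Fréchet distance · randomized rounding

**Mathematics Subject Classification (2020)** 49M25 · 90B35 · 90C11

## 1 Introduction

The combinatorial integral approximation (CIA) decomposition [9] solves a mixed-integer optimal control problem in two steps. It computes a relaxed control and then rounds it to a binary one. The largest accumulated deviation between the two, called the integrality gap, bounds the resulting state error [8]. If the number of switches is limited, this gap no longer vanishes under grid refinement, and its worst case determines the a priori guarantee of the method.

Sager and Zeile [10] analyzed this worst case. For two modes, $N$ intervals of equal length $\Delta$ and $1\le\sigma\le N-2$, their main result is
$$\theta\le\frac{N+\sigma+1}{2\sigma+3}\,\Delta, \tag{1.1}$$
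which is attained if $N\equiv\sigma+2 \pmod{2\sigma+3}$. For $n>2$ they obtained
$$\theta\le\frac{2n-3}{2n-2}\Big(\frac{T}{\sigma+1}+\Delta\Big) \tag{1.2}$$
from a result on minimum dwell times [12]. The constant in (1.2) is that of the chairman assignment problem of Meijer [7] and Tijdeman [11], and it tends to $1$ as $n$ grows. In contrast, Conjecture 1 of [10] predicts the leading term $T/(2\sigma)$ for every fixed $n$.

Switching cost aware rounding [2] takes the converse view and minimizes switching costs for a prescribed gap. We are not aware of a bound with a smaller leading constant than (1.2) for $\sigma\gg n\geq 3$.

### 1.1 Contribution

Our first result extends the tight two-control bound to any number of controls, provided that the integrated controls are compared in the Fréchet distance. This gap $\theta_F$ equals the classical gap $\theta$ for $n=2$ and can be smaller for $n\ge3$. For $\sigma\ge n-1$, we prove that its worst case is
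$$\theta_F^{\max}=\frac{T}{2\sigma+5-n}$$
(Theorem 1). The same construction gives the exact value of the left-hand side of (1.1) in the worst case, for every $N\geq\sigma+2$ (Corollary 1).

Our other results concern the classical gap. The table lists the resulting ranges for the leading constant $\limsup_{\sigma\to\infty}\sigma\theta^{\max}/T$.

| modes | from [10] | this article |
|---|---|---|
| $n=3$ | $[1/2,\ 3/4]$ | $[1/2,\ 2/3]$ |
| $n=4$ | $[1/2,\ 5/6]$ | $[13/24,\ 5/6]$ |
| $n\ge5$ | $[1/2,\ \frac{2n-3}{2n-2}]$ | $[13/24,\ 17/20]$ |

In particular, the leading constant is bounded away from $1$ uniformly in $n$. We do not determine it for any $n\ge3$, and we do not improve the upper bound for $n=4$.

### 1.2 Outline

Section 2 defines the two gaps and relates them to the control problem. We determine the reparametrized gap in Section 3. Upper bounds on the classical gap follow for $n=3$ in Section 4 and for arbitrary $n$ in Section 5. Section 6 contains the lower bound, and Section 7 concludes.

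### 1.3 Notations

We write $[n]:=\{1,\dots,n\}$, and we use $n$ and $\sigma$ for the quantities called $n_\omega$ and $\sigma_{\max}$ in [10]. For a function $A_i$ we set $A_i[s,t]:=A_i(t)-A_i(s)$. A *block* of a binary control is a maximal interval on which one mode is active.

## 2 Mixed-Integer Optimal Control Problem and Integrality Gaps

We consider the minimization of $\Phi(x(T))$ subject to
$$\dot x=f_0(x)+\sum_{i\in[n]}\omega_i f_i(x),\qquad x(0)=x_0, \tag{2.1}$$
over binary controls with a limited number of switches.

**Definition 1 (Relaxed and binary controls)** Let $\mathcal A$ be the set of measurable $\alpha:[0,T]\to[0,1]^n$ with $\sum_i\alpha_i=1$. Let $\Omega_\sigma\subset\mathcal A$ consist of the $\{0,1\}^n$-valued controls with at most $\sigma$ switches. For $\alpha\in\mathcal A$ and $\omega\in\Omega_\sigma$ we put
$$A(t):=\int_0^t\alpha,\qquad W(t):=\int_0^t\omega,\qquad \eta:=A-W.$$
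We call $W_i$ the *level* of mode $i$.

We have $\sum_i\eta_i=0$. On a block, $\eta_i$ is nonincreasing for the active mode and nondecreasing for all others. Bounds on $\eta$ therefore need to be checked only at the ends of blocks.

**Definition 2 (Classical and reparametrized gap)** We define
$$\theta(\alpha,\omega):=\max_t\|\eta(t)\|_\infty,\qquad \theta_F(\alpha,\omega):=\inf_{\varphi,\psi}\max_u\|A(\varphi(u))-W(\psi(u))\|_\infty,$$
where $\varphi,\psi:[0,1]\to[0,T]$ range over continuous nondecreasing surjections. The worst cases are
$$\theta^{\max}:=\sup_{\alpha\in\mathcal A}\inf_{\omega\in\Omega_\sigma}\theta(\alpha,\omega)$$
and, analogously, $\theta_F^{\max}$. We write $\theta_N^{\max}$ and $\theta_{F,N}^{\max}$ if both controls must be piecewise constant on the equidistant grid with $N$ intervals of length $\Delta=T/N$.

Thus $\theta_N^{\max}$ is the worst optimal value of the problem (CIA) in [10], and $\theta_F\le\theta$ is the Fréchet distance [1] between $A$ and $W$.

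**Lemma 1 (The gaps agree for two modes)** *If $n=2$, then $\theta_F=\theta$.*

*Proof* Fix $t$ and assume without loss of generality that $\eta_1(t)=-\eta_2(t)\ge0$. For $s\ge t$ we have $A_1(s)-W_1(t)\ge\eta_1(t)$. For $s\le t$ we have $W_2(t)-A_2(s)\ge\eta_1(t)$. So no point of $A$ is closer to $W(t)$ than $A(t)$ is. ∎

The next lemma transfers upper bounds to grids. It uses the standard rounding of partial sums by network flows, see [3, 6].

**Lemma 2 (Passing to a grid)** *We have $\theta_N^{\max}\le\theta^{\max}+\Delta$ and $\theta_{F,N}^{\max}\le\theta_F^{\max}+\Delta$.*

*Proof* Let $\Delta=1$ and $\omega\in\Omega_\sigma$. Consider a network in which interval $j$ supplies one unit and can send it to node $(i,j)$ if $W_i[j-1,j]>0$. The arc from $(i,j)$ to $(i,j+1)$ must carry between $\lfloor W_i(j)\rfloor$ and $\lceil W_i(j)\rceil$ units, and all nodes $(i,N+1)$ form the sink.

The numbers $W_i[j-1,j]$ define a feasible flow, so an integral one exists. It gives a grid control $\tilde\omega$ with $\|W-\tilde W\|_\infty\le1$ at the grid points. The same bound holds in between, by monotonicity. On each interval, $\tilde\omega$ uses a mode that $\omega$ uses there. Hence $\tilde\omega$ has no more switches than $\omega$. ∎

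Time transformations are a familiar tool for switched systems [4]. For the autonomous system (2.1), the argument of [8] can be run with two clocks, which justifies Definition 2.

**Proposition 1 (State error)** *Let the fields $F_i:=f_0+f_i$ be bounded by $M$ and Lipschitz with constant $L$. The solutions $x_\alpha,x_\omega$ of (2.1) satisfy*
$$\|x_\alpha(T)-x_\omega(T)\|\le nM(1+LT)\exp(LT)\,\theta_F(\alpha,\omega).$$

*Proof* Fix $\varphi,\psi$. After reparametrizing by $\varphi+\psi$, we may assume that both are Lipschitz. Put $y:=x_\alpha\circ\varphi$, $z:=x_\omega\circ\psi$ and $\zeta:=A\circ\varphi-W\circ\psi$. Then
$$y(u)-z(u)=\sum_i\int_0^uF_i(y)\,d\zeta_i+\sum_i\int_0^u\big(F_i(y)-F_i(z)\big)\,d(W_i\circ\psi).$$
The curve $y$ has length at most $MT$. Integration by parts bounds the first sum by $nM(1+LT)\max\|\zeta\|_\infty$. The second sum is at most $L\int_0^u\|y-z\|\,d\psi$. Gronwall's inequality finishes the proof. ∎

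Note that $M$ has to bound the drift $f_0$ as well, which is not needed in the corresponding estimate with $\theta$.

## 3 Tight Bounds on the Reparametrized Gap

In this section we view $W$ as a *staircase*, that is, a monotone axis-parallel path from the origin. Every staircase of length $T$ with at most $\sigma+1$ segments defines a control in $\Omega_\sigma$. As in maximum dwell rounding [10], we activate a mode only when it is forced.

**Lemma 3 (Staircase construction)** *Let $\sigma\ge n-1$, $0<v\le\tau$ and $T\le(2\sigma+4-n)\tau+v$. Assume that $v=\tau$ or $n=2$. Then every $\alpha\in\mathcal A$ admits an $\omega\in\Omega_\sigma$ with $\theta_F(\alpha,\omega)\le\tau$. If $n=2$ and $T,2\tau,v$ are integers, the switching times can be chosen integral.*

*Proof* Put $m_i:=A_i(T)$ and
$$k_i:=\Big\lceil\frac{m_i-\tau}{2\tau}\Big\rceil\ge0,\qquad g_i:=m_i+\tau-2\tau k_i\in(0,2\tau],\qquad K:=\sum_ik_i.$$
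The assumption on $T$ gives
$$0<\sum_ig_i\le2\tau(\sigma+2-K)+v, \tag{3.1}$$
and hence $K\le\sigma+2$.

*Step 1: A staircase with at most $\sigma+1$ segments.* We let a clock $t$ run through $[0,T]$ and apply the following rule. If mode $i$ is at level $y<m_i-\tau$, then at the first time with $A_i(t)=y+\tau$ we stop the clock and raise the level to $y+2\tau$. Each level then stays within $\tau$ of $A_i(t)$.

If $K\le\sigma+1$, we start from the levels $0$. The rule makes $k_i$ steps for mode $i$, which suffices.

If $K=\sigma+2$, then (3.1) gives $g_i<v$ for all $i$, so that all $k_i\ge1$. We raise every level to $v$ at $t=0$ and apply the rule from there. Since $m_i-\tau=2\tau(k_i-1)+g_i$, mode $i$ again makes $k_i$ steps in total. As $K>n$, some mode makes a second step. We put the mode with the earliest second step last among the steps at $t=0$. Its first two steps then form one segment, and at most $\sigma+1$ segments remain.

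*Step 2: Correcting the length.* Let $z$ be the endpoint of the staircase, so that $|z_i-m_i|\le\tau$.

Suppose that $\sum_i z_i\ge T$. Choose $E$ with $\max\{m_i-\tau,0\}\le E_i\le z_i$ and $\sum_i E_i=T$. Replace the staircase by its componentwise minimum with $E$. This adds no segment and keeps each level within $\tau$ of $A_i(t)$. In the integral case we have $\tau\ge1$, so $E$ can be chosen integral.

Suppose that $\sum_i z_i<T$. At $t=T$ we may raise any level up to $m_i+\tau$, and we stop as soon as the length is $T$. Raising the mode of the last segment adds no segment, and it is always enough to raise $\lceil n/2\rceil$ modes. This settles $n=2$, including integrality. For $v=\tau$ there are two cases.

- If $K=\sigma+2$, then $z_i=m_i-g_i$. The missing length is $\sum_i g_i\le\tau$, and the last segment can absorb it.
- If $K\le\sigma+1$, we may add $q:=\sigma+1-K$ segments. From $2\tau K<T\le(2\sigma+5-n)\tau$ we get $n\le2q+2$. So the last mode and at most $q$ others suffice. If there is no segment yet, then $q\ge n$.

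The clock and the arc length of the final staircase provide $\varphi$ and $\psi$. ∎

The matching instance below is adapted from those in [10, Theorem 4 and Proposition 4].

**Theorem 1** *For $n\ge2$ and $\sigma\ge n-1$,*
$$\theta_F^{\max}=\frac{T}{2\sigma+5-n}.$$
*On equidistant grids, $\theta_{F,N}^{\max}\le\theta_F^{\max}+\Delta$, and $\theta_{F,N}^{\max}\ge\theta_F^{\max}$ if $2\sigma+5-n$ divides $N$.*

*Proof* Put $\tau:=T/(2\sigma+5-n)$. The upper bounds follow from Lemma 3 with $v=\tau$ and from Lemma 2.

For the lower bounds, let $\alpha$ activate each of the modes $3,\dots,n$ and then mode $1$ for a time $\tau$. Continue with $R:=\sigma+3-n$ runs of length $2\tau$ in the modes $2,1,2,\dots$. The total length is $T$. Under the divisibility assumption, $\alpha$ is a grid control.

Assume that $\theta_F(\alpha,\omega)<\tau$, and fix $\varphi,\psi$ that achieve a value below $\tau$. Let $s_0\le\dots\le s_R$ be times of $W$ that are matched with the ends of the last $R+1$ runs of $\alpha$. Then $W_1(s_0)>0$, and the level of the mode of the $j$th long run increases on $[s_{j-1},s_j]$. So the modes $1$ and $2$ have at least $R+1$ blocks together. Each other mode has at least one block. This gives $\sigma+2$ blocks, and hence $\omega\notin\Omega_\sigma$. ∎

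If $\Phi$ is Lipschitz, Proposition 1 turns Lemma 3 into an a priori bound on the loss in the objective. For two modes, we obtain the exact value on every equidistant grid.

**Corollary 1** *For $n=2$ and $1\le\sigma\le N-2$,*
$$\theta_N^{\max}=\frac12\Big\lceil\frac{2N}{2\sigma+3}\Big\rceil\Delta .$$

*Proof* The inequality "$\ge$" is [10, Theorem 4]. For the converse, let $\Delta=1$ and let $\tau\ge1$ be the right-hand side. We have $N\le(2\sigma+3)\tau$, and $(2\sigma+2)\tau$ is an integer. Therefore $N\le(2\sigma+2)\tau+\lfloor\tau\rfloor$. Now apply Lemma 3 with $v=\lfloor\tau\rfloor$ and Lemma 1. ∎

This value is strictly smaller than the bound (1.1) unless $N\equiv\sigma+2\pmod{2\sigma+3}$.

## 4 Upper Bounds on (CIA) with $n=3$

We now return to the classical gap. Replacing $\alpha$ by $(1-\varepsilon)\alpha+\varepsilon/n$ changes $A$ by at most $\varepsilon T$. We also extend each $\alpha_i$ by $1/n$ outside $[0,T]$. In this and the next section, we may thus assume that the $A_i$ are increasing, $1$-Lipschitz bijections of $\mathbb R$ with $\sum_iA_i(t)=t$.

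Let $n=3$. The idea is to return regularly to a state in which no inactive mode is ahead of its relaxed counterpart.

**Definition 3 (Settled control)** A binary control on $[0,e]$ is *settled* if $\|\eta\|_\infty\le1$ on $[0,e]$ and if the mode $i$ of its last block satisfies $\eta_i\ge0$ at the start of this block and $\eta_i(e)=-1$.

The other two deviations at time $e$ are then nonnegative and sum to $1$.

**Lemma 4 (Extension of settled controls)** *Given a settled control on $[0,e]$, one of the following holds.*

1. *With one more switch, there is a settled control on $[0,e']$ for some $e'\ge e+3/2$.*
2. *With two more switches, there is a settled control on $[0,e']$ for some $e'\ge e+3$. With one more switch, there is a control on $[0,e+1]$ with $\|\eta\|_\infty\le1$.*

*Proof* Let $i$ be the last mode and $j,l$ the other two. Define $b,d_j,d_l\ge e$ by
$$A_i[e,b]=1,\qquad A_j[e,d_j]=1-\eta_j(e),\qquad A_l[e,d_l]=1-\eta_l(e).$$
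We name the modes so that $d_j\le d_l$.

Suppose that we activate $j$ from $e$ until the time $f$ with $\eta_j(f)=-1$, that is, with $\eta_i(f)+\eta_l(f)=1$. If $b\le d_l$, then $f\le d_l$. Thus $\eta_l(f)$ and $\eta_i(f)$ lie in $[0,1]$. The new control is settled, $f\ge b$, and
$$f-e=1+\eta_j(e)+A_j[e,f]. \tag{4.1}$$

*Case $b\le d_j$.* The argument applies to both $j$ and $l$. We activate the one with the larger deviation and get $f-e\ge3/2$.

*Case $d_j<b\le d_l$.* We activate $j$. Since $f>d_j$, equation (4.1) gives $f-e\ge2$.

*Case $d_l<b$.* Put $d:=d_l$ and $c:=A_i[e,d]<1$. Then
$$d-e\ge c+(1-\eta_j(e))+(1-\eta_l(e))=1+c.$$
Activating $j$ on $[e,d]$ keeps $\eta_i<0$ and $\eta_l\le1$, and hence $\eta_j>-1$. This proves the second claim in 2.

For the first claim, let $e'>d$ be the first time at which $\mu_i:=A_i[d,e']$ and $\mu_j:=A_j[d,e']$ satisfy $\mu_i+\mu_j=2$ or $\mu_i=2-c$. Then $e'\ge d+2-c\ge e+3$. Put
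$$u:=\min\{\mu_i,1-c\},\qquad v:=\mu_i+\mu_j-1-u.$$
From $2-c\le\mu_i+\mu_j\le2$ and $\mu_i\le2-c$ we obtain $0\le u\le\mu_i$, $0\le v\le\mu_j$ and $u+v\le1$.

We end the last block of mode $i$ already at the level $A_i(d)+u$. This level lies in $[A_i(e),A_i(e)+1]$, so by Definition 3 it is reached within that block. Next, we activate $j$ up to the level $A_j(d)+v$, which exceeds its old level. The level of $l$ is $A_l(d)-1$, so this block ends at time $t=d-1+u+v\le d$. The Lipschitz property gives
$$v-1\le\eta_i(t)\le0,\qquad u-1\le\eta_j(t)\le0,\qquad u+v\le\eta_l(t)\le1.$$
Finally, we activate $l$ until $e'$. There, $\eta_i=\mu_i-u$ and $\eta_j=\mu_j-v$ are nonnegative and sum to $1$. So the control is settled. ∎

**Theorem 2** *For $n=3$ and all $\sigma\ge0$,*
$$\theta^{\max}\le\frac{2T}{3\sigma+2},\qquad \theta_N^{\max}\le\frac{2T}{3\sigma+2}+\Delta .$$

*Proof* Start with a mode $i$ that maximizes $A_i(3/2)$, and keep it active until $\eta_i=-1$. Since $A_i(3/2)\ge1/2$, this is a settled control on $[0,e]$ with $e\ge3/2$.

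Now apply Lemma 4 repeatedly. Every switch gains $3/2$ on average, except that the last one may gain only $1$. With $\sigma$ switches we therefore maintain $\|\eta\|_\infty\le1$ up to time $(3\sigma+2)/2$. Scaling and Lemma 2 give the claim. ∎

## 5 Upper Bounds on (CIA) with Arbitrary $n$

The bound (1.2) corresponds to blocks that are only slightly longer than the tolerated deviation. Longer blocks can fail when many modes are in phase. We therefore randomize the phases and shorten a few blocks where they coincide nevertheless. Throughout this section, the tolerated deviation is $5$ and most blocks have length $6$.

### 5.1 Definition of the algorithm

**Definition 4 (Jobs)** Let $U_1,\dots,U_n$ be independent and uniform on $(0,6)$. The *jobs* of mode $i$ are the level intervals $[y,y+6]$ with $y\in U_i+6\mathbb Z$. Such a job has the *release time* $A_i^{-1}(y+1)$ and the *deadline* $A_i^{-1}(y+5)$. It is *relevant* if $-6<y\le A_i(T)+5$. The job $[U_i-6,U_i]$ is called *initial*.

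**Algorithm 1: Forward test** of a job $P$ of mode $a$ with release time $r$.

1. For $i\ne a$, let $P_i=[y_i,y_i+6]$ be the first job of mode $i$ with release time at least $r$. Put $\xi_i:=\max\{A_i(r)-y_i,-2\}$.
2. Sort the modes $i\ne a$ by increasing $A_i^{-1}(A_i(r)+4)$, breaking ties by index.
3. Scan them in this order with a running sum that starts at $0$. If adding $\xi_i$ keeps the sum at most $2$, put $\xi_i':=\xi_i$. Otherwise *mark* $i$ and put $\xi_i':=-2$. Add $\xi_i'$ to the sum.
4. If some mode is marked, *halve* $P$ and every $P_i$ with marked $i$.

The *backward test* is the forward test after the reflection $A_i(t)\mapsto-A_i(-t)$, $[y,y+6]\mapsto[-y-6,-y]$. This reflection exchanges release times and deadlines.

We run both tests on every relevant job, always with the original jobs as input. We also halve the initial jobs. The *pieces* are the two halves of each job that was halved at least once, together with the remaining jobs. Pieces have length $3$ or $6$.

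**Algorithm 2: Earliest due date rounding.** Start at $s=0$ and repeat the following while $s<T$.

1. The *current* piece of mode $i$ is its piece $[y,y']$ with $y\le W_i(s)<y'$. Its *due date* is $A_i^{-1}(y+5)+y'-y$. It is *available* if $y'\le A_i(s+y'-W_i(s))+5$.
2. Choose an available current piece with the smallest due date. Activate its mode until the level $y'$ is reached, and advance $s$ accordingly.

The first piece of each mode has $y'\le3$ and is always available. For all later pieces, $W_i(s)=y$. Due dates increase strictly along the pieces of one mode.

### 5.2 Properties of the algorithm

We first count the halved jobs, using the exponential martingale estimate known from queueing theory [5].

**Lemma 5 (Number of halved jobs)** *The tests halve at most $\frac{4}{255}\cdot\frac{T+11n}{6}$ jobs in expectation.*

*Proof* Condition on $U_a$ and consider one test of a job of mode $a$. The time $r$ and the order in step 2 are then fixed. The variables $A_i(r)-y_i$ are independent and uniform on $(-5,1]$, so that
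$$\mathbb E\,16^{\xi_i}=\frac{16^{-2}}{2}+\frac{16-16^{-2}}{6\ln16}<1.$$
By Ville's inequality for nonnegative supermartingales, some partial sum of the $\xi_i$ exceeds $2j$ with probability at most $256^{-j}$.

A marked mode has $\xi_i>0$, so that $\xi_i'<\xi_i-2$. At the $j$th mark, the partial sum of the $\xi_i$ therefore exceeds $2j$. Hence the number $J$ of marks satisfies $\mathbb EJ\le1/255$. The test halves at most $2J$ jobs.

Each relevant job is tested twice. The relevant jobs of mode $a$ are determined by $U_a$, and their expected number is $(A_a(T)+11)/6$. Summing over $a$ proves the claim. ∎

The next lemma expresses what the tests achieve.

**Lemma 6 (Load estimates)** *Let $\emptyset\ne G\subseteq[n]$.*

*(a) For each $i\in G$, let $[w_i,w_i+p_i]$ be a piece of a relevant job with $A_i(s+p_i)<w_i+p_i-5$. Let $r$ be the earliest release time of these jobs and $t_0:=\min\{r,s+6\}$. Let $t$ be such that $H:=\{i:A_i[r,t]\ge4\}$ contains $G$. Then $t_0\ge s+3$ and*
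$$\sum_{i\in G}\big(A_i(t_0)-w_i\big)+(s+6-t_0)<3+2|H\setminus G|. \tag{5.1}$$

*(b) For each $i\in G$, let $[w_i-p_i,w_i]$ be a piece of a relevant job with due date before $e$. Let $d$ be the latest deadline of these jobs and $t_1:=\max\{d,e-6\}$. Let $t$ be such that $H:=\{i:A_i[t,d]\ge4\}$ contains $G$. Then $t_1\le e-3$ and*
$$\sum_{i\in G}\big(w_i-A_i(t_1)\big)+(t_1-e+6)<3+2|H\setminus G|. \tag{5.2}$$

*Proof* A due date before $e$ means $A_i(e-p_i)>w_i-p_i+5$. So (b) is the reflection of (a), and it suffices to prove (a).

If the piece of mode $i$ lies in the job $[y,y+6]$, then $A_i(s+p_i)<y+1$. This job is therefore released after $s+p_i$. Let the job $P$ of mode $a$ attain $r$. It follows that $s+3\le s+p_a\le t_0$.

Consider the forward test of $P$. For $i\in G\setminus\{a\}$, the given piece lies in $P_i$ or in a later job. Thus $w_i\ge y_i$, and $A_i(t_0)-w_i\le\xi_i'$ if $i$ is unmarked.

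Let $S$ consist of $a$ and the marked modes in $G$. We claim that
$$\sum_{i\in S}\big(A_i(t_0)-w_i\big)+(s+6-t_0)<3-2|S|. \tag{5.3}$$
If $S=\{a\}$, the left-hand side is at most $A_a(s+p_a)-w_a+6-p_a<1$, as required.

Otherwise, $P$ and all marked $P_i$ are halved, and we have $A_i(s+3)-w_i<-2$ for all $i\in S$. Indeed, for $p_i=3$ this is the hypothesis. For $p_i=6$, the piece is a job later than $P_i$, so that $A_i(s+3)-w_i\le A_i(r)-y_i-6\le-5$. Since $\sum_{i\in S}A_i[s+3,t_0]\le t_0-s-3$, we obtain (5.3).

The right-hand side of (5.3) equals $1+\sum_{i\in S\setminus\{a\}}\xi_i'$. Using $\xi_i'\ge-2$, we see that the left-hand side of (5.1) is less than
$$1+\sum_{i\in G\setminus\{a\}}\xi_i'\le1+\sum_{i\in H\setminus\{a\}}\xi_i'+2|H\setminus G|.$$
The set $H\setminus\{a\}$ is an initial segment of the order in step 2. The last sum is therefore at most $2$. ∎

To prove feasibility, we look back to the last piece with a later due date. This is the classical argument for earliest deadline rules, compare [11].

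**Lemma 7 (Feasibility)** *Algorithm 2 always finds an available piece, and its output satisfies $\|\eta\|_\infty\le5$ on $[0,T]$.*

*Proof* Availability guarantees $\eta_i\ge-5$ throughout. In particular, at every decision time $s<T$, all current pieces belong to relevant jobs. If none of them were available, (5.1) with $G=H=[n]$ and $w_i=W_i(s)$ would read $6<3$.

Assume that $\eta_k(s^*)>5$ for some mode $k$ at the end $s^*<T+6$ of an executed piece. Then $W_k(s^*)<A_k(T)+1$, so the current piece $[y,y']$ of mode $k$ belongs to a relevant job. We cut the schedule at $s^*$ and append this piece, whether or not it is available. Let it end at time $e$. Since
$$A_k\big(e-(y'-y)\big)\ge A_k(s^*)-\big(W_k(s^*)-y\big)>y+5,$$
its due date $D$ is smaller than $e$.

*Case 1: Some earlier piece has a due date after $D$.* Let the last such piece start at time $s$, and let $G$ be the set of modes of the pieces that follow it. Its own mode is not in $G$, because due dates increase along each mode.

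For $i\in G$, the first of the following pieces was current at time $s$. It was not chosen despite its smaller due date, so it was not available. The last of them is due before $e$. Thus Lemma 6(a) applies with $w_i=W_i(s)$, and Lemma 6(b) applies with $w_i=W_i(e)$. In both we take
$$H:=\{i:A_i[r,d]\ge4\}.$$
This set contains $G$, because $A_i$ grows by $4$ between the release time and the deadline of a job. In particular, $t_0\le r<d\le t_1$.

Adding (5.1) and (5.2) gives
$$\sum_{i\in G}W_i[s,e]+\sum_{i\notin G}A_i[t_0,t_1]+12-(e-s)<6+4|H\setminus G|.$$
The first sum is at least $e-s-6$, and the second is at least $4|H\setminus G|$. This is a contradiction.

*Case 2: All pieces of the schedule are due before $e$.* Let $G$ be the set of modes with a scheduled piece beyond their initial job. A mode $i\notin G$ either has $W_i(e)=0$, or its last piece has length $3$. In the latter case, $A_i(e-3)-W_i(e)>2$.

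If $G=\emptyset$, the latter case occurs at least once. Then $e>3$ and $\sum_i(A_i(e-3)-W_i(e))>0$. This is impossible, since the sum equals $-3$.

If $G\ne\emptyset$, we apply Lemma 6(b) to the last pieces of the modes in $G$, with $H:=\{i:A_i(d)\ge4\}\supseteq G$. Here $0<d\le t_1\le e-3$. For $i\notin G$, the difference $A_i(e-3)-W_i(e)$ is nonnegative, and it is at least $2$ if $i\in H$. Since $e-3-t_1\le3$, the left-hand side of (5.2) equals
$$6+\sum_{i\notin G}\big(A_i(t_1)-W_i(e)\big)\ge6+2|H\setminus G|-3.$$
This contradicts (5.2). ∎

**Theorem 3** *For all $n\ge2$ and $\sigma>2n$,*
$$\theta^{\max}\le\frac{17}{20}\cdot\frac{T}{\sigma-2n},\qquad\theta_N^{\max}\le\frac{17}{20}\cdot\frac{T}{\sigma-2n}+\Delta.$$

*Proof* We scale time so that $T=\frac{100}{17}(\sigma-2n)$ and run Algorithm 2. By Lemma 7, the gap is at most $5=\frac{17}{20}T/(\sigma-2n)$.

Each switch occurs when a mode $i$ reaches an endpoint of a piece in $(0,A_i(T)+5]$. Such a point is an endpoint of a job, the midpoint of an initial job, or the midpoint of a job halved by a test. By Lemma 5, the expected number of switches is at most
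$$\frac{T+5n}{6}+n+\frac4{255}\cdot\frac{T+11n}{6}<\frac{17}{100}\,T+2n=\sigma.$$
So some choice of the $U_i$ yields a control in $\Omega_\sigma$. Lemma 2 gives the grid bound. ∎

## 6 A Lower Bound on (CIA) with $n\ge4$

We finally show that the leading constant $1/2$ of Theorem 1 cannot be reached without reparametrization once there are four modes.

**Proposition 2** *For $n\ge4$ and all $\sigma\ge0$,*
$$\theta^{\max}\ge\frac{13}{24}\cdot\frac{T}{\sigma+15}.$$

*Proof* Put $R:=\lfloor\sigma/13\rfloor+1$ and scale time so that $T=24R+2\le\frac{24}{13}(\sigma+15)$. Let $c(m):=2$ for odd $m$ and $c(m):=3$ for even $m$. We define
$$\alpha_4:=1\ \text{ on }[4m,4m+2],\quad 0\le m\le6R,\qquad\alpha_1:=\alpha_{c(m)}:=\tfrac12\ \text{ on }(4m-2,4m),\quad m\in[6R].$$
It suffices to show that $\theta(\alpha,\omega)<1$ requires at least $13R>\sigma$ switches.

Under this assumption, no $\eta_i$ can change by $2$. So there are times $z_m\in(4m,4m+2)$ in the interior of blocks of mode $4$. Let $V_m$ be the set of other modes that are active somewhere in $(z_{m-1},z_m)$. This interval contains at least $|V_m|+1$ switches. For the same reason as before,
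$$V_m\ne\emptyset,\qquad 1\in V_m\cup V_{m+1},\qquad c(m)\in V_m\cup V_{m+1}\cup V_{m+2}, \tag{6.1}$$
whenever the indices are in range.

Suppose that six consecutive sets are singletons, and write them as $\{v_1\},\dots,\{v_6\}$. Assume that $v_m\ne1$ for some $m\in\{2,3\}$. Then (6.1) forces, in turn,
$$v_{m-1}=v_{m+1}=1,\qquad v_m=c(m-1),\qquad v_{m+2}=c(m),\qquad v_{m+3}=1.$$
Now $c(m+1)$ is missing from $\{v_{m+1},v_{m+2},v_{m+3}\}$, which is impossible. Hence $v_2=v_3=1$, and by symmetry $v_4=1$. This contradicts (6.1) for $c(2)$.

Every six consecutive intervals $(z_{m-1},z_m)$ thus contain at least $13$ switches. ∎

The instance is a grid control whenever $24R+2$ divides $N$. The leading constant $1/2$ conjectured in [10] is therefore too small for every $n\ge4$.

## 7 Conclusions

We have extended the tight two-control bound of [10] to any number of controls and all $\sigma\ge n-1$, for the gap measured up to a reparametrization of time. For the classical gap, we have lowered the leading constant to $2/3$ for three controls and to $17/20$ for any number of controls, which improves (1.2) for $n=3$ and for $n\ge5$. The two gaps coincide for $n=2$ and have different leading constants for $n\ge4$.

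It remains open whether the classical gap has the leading constant $1/2$ for $n=3$, and where in $[13/24,17/20]$ the constant lies for large $n$. Our grid results assume equidistant grids, and an extension to general grids would also be of interest.

## References

1. Alt, H., Godau, M.: Computing the Fréchet distance between two polygonal curves. *International Journal of Computational Geometry and Applications* **5**, 75–91 (1995)
2. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: Mixed-integer optimal control problems with switching costs: a shortest path approach. *Mathematical Programming* **188**, 621–652 (2021)
3. Bestehorn, F., Kirches, C.: Matching algorithms and complexity results for constrained mixed-integer optimal control with switching costs. Preprint, Optimization Online (2020)
4. Gerdts, M.: A variable time transformation method for mixed-integer optimal control problems. *Optimal Control Applications and Methods* **27**, 169–182 (2006)
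5. Kingman, J.F.C.: A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* **60**, 359–361 (1964)
6. Knuth, D.E.: Two-way rounding. *SIAM Journal on Discrete Mathematics* **8**, 281–290 (1995)
7. Meijer, H.G.: On a distribution problem in finite sets. *Indagationes Mathematicae* **35**, 9–17 (1973)
8. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. *Mathematical Programming* **133**, 1–23 (2012)
9. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. *Mathematical Methods of Operations Research* **73**, 363–380 (2011)
10. Sager, S., Zeile, C.: On mixed-integer optimal control with constrained total variation of the integer control. *Computational Optimization and Applications* **78**, 575–623 (2021). Statement numbers refer to the preprint version.
11. Tijdeman, R.: The chairman assignment problem. *Discrete Mathematics* **32**, 323–330 (1980)
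12. Zeile, C., Robuschi, N., Sager, S.: Mixed-integer optimal control under minimum dwell time constraints. *Mathematical Programming* **188**, 653–694 (2021)
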